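# Asymptotically Exact VC-Dimension and Pseudodimension Bounds for Wide Two-Layer Sigmoid Networks with Discrete Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-layer sigmoid networks with $W$ weights, $k$ hidden units of fan-in $N$, and inputs from $\{-D,\ldots,D\}^n$. With $K=\min\{k,(2D+1)^N\}$ and $G=3KD\sqrt N$, we show that the VC-dimension and pseudodimension are less than $W\log_2(16G\log_2G)$. This is always smaller than the bound $2W\log_2(24eWD)$ of Bartlett and Williamson. It is asymptotically at most half of that bound, and it is smaller by an unbounded factor when $N\log(2D+1)=o(\log k)$. We also prove a matching lower bound for wide networks. If $D$ is fixed, $N\to\infty$, and $k$ grows faster than every power of $N$, then the largest value of either dimension over all connection patterns is $(1+o(1))W\log_2K$. Fully connected networks attain this value when $k\le(2D+1)^{(1-\epsilon)n}$ for some fixed $\epsilon>0$.

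&nbsp;

The amount of data needed to train a neural network is governed by combinatorial dimensions of the class of functions that it computes. For pattern classification in the probably approximately correct model [Val84], the sample size is essentially proportional to the *Vapnik-Chervonenkis dimension* [BEHW89]. For regression, a sufficient sample size can be given in terms of the *pseudodimension* [Hau92]. It is therefore useful to know how these dimensions depend on the architecture and on the precision of the inputs.

Threshold networks with $W$ weights and $k$ units have VC-dimension $O(W\log k)$ [BH89], and Sakurai [Sak93] showed that two layers can attain this order on real inputs. For sigmoid networks, Karpinski and Macintyre [KM97] proved the general bound $O(W^2k^2)$. Bartlett and Williamson [BW96] observed that a two-layer sigmoid network with inputs from $\{-D,\ldots,D\}^n$ is a rational function of transformed parameters. Using the degree bound of [GJ95], they deduced that its pseudodimension is less than $2W\log_2(24eWD)$, and they noted the logarithmic gap between this and the lower bound for binary inputs in [Bar93]. Their bound has recently been applied to the circuit complexity of sigmoid networks [LRWW26].

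In this note we improve the sigmoid bound of [BW96] by using volumes of Newton polytopes in place of degrees. We then show that, for a fixed input alphabet and superpolynomial width, the new bound has the correct leading term. In that regime each weight contributes $\log_2k$ to the dimension, until $k$ reaches the number of different inputs that one hidden unit can see. Beyond that point the contribution per weight stops growing.

Let $F$ be a class of real functions on a set $X$. Its pseudodimension, $\dim_P(F)$, is the largest $m$ for which there are $x_1,\ldots,x_m\in X$ and $r_1,\ldots,r_m\in\mathbb R$ such that every element of $\{-1,1\}^m$ is the sign vector of $(f(x_j)-r_j)_{j\le m}$ for some $f\in F$. Its VC-dimension, $\mathrm{VCdim}(F)$, is the size of the largest subset of $X$ on which the indicators $\mathbf 1[f\ge0]$, $f\in F$, give all $\{0,1\}$-valued functions. Such a subset is *shattered*. A *threshold function* is a function $\mathbf 1[\ell>0]$ with $\ell$ affine. We write $e_1,e_2,\ldots$ for unit vectors.

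**Definition 1** *Let $\sigma(u)=1/(1+e^{-u})$. A two-layer sigmoid network with $n$ inputs and $k$ hidden units of fan-in $N$ is specified by sets $I_1,\ldots,I_k\subseteq\{1,\ldots,n\}$, each of size $N\ge1$. It computes the class $f_S$ of functions*
$$f_S(\theta,x)=a_0+\sum_{i=1}^k a_i\,\sigma(b_{i0}+b_i\cdot x_{I_i}),$$
*where $x_{I_i}$ is the restriction of $x$ to $I_i$, $a_i,b_{i0}\in\mathbb R$, and $b_i\in\mathbb R^N$. The parameter vector $\theta$ has $W=k(N+2)+1$ entries. The network is fully connected if $N=n$.*

**Theorem 2** *Let $X=\{-D,\ldots,D\}^n$ with $D$ a positive integer, and put*
$$K=\min\{k,(2D+1)^N\},\qquad G=3KD\sqrt N.$$
*Every network of Definition 1 satisfies*
$$\mathrm{VCdim}(f_S)\le\dim_P(f_S)<W\log_2(16\,G\log_2G).$$

**Theorem 3** *For every positive integer $D$ and every $\epsilon\in(0,1)$ there is a constant $C$ such that the following hold on $\{-D,\ldots,D\}^n$ whenever $N\ge C$ and $k\ge N^C$.*

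*(a) If $k\le(2D+1)^{(1-\epsilon)N}$, the fully connected network with $n=N$ inputs and $k$ hidden units has $\mathrm{VCdim}(f_S)\ge(1-\epsilon)W\log_2k$.*

*(b) With no upper restriction on $k$, there are an $n$ and a network with $k$ hidden units of fan-in $N$ that has $\mathrm{VCdim}(f_S)\ge(1-\epsilon)W\log_2K$.*

Since $\log_2G=\log_2K+O(\log(2ND))$, the two theorems give the following.

**Corollary 4** *Fix $D$, and let $N\to\infty$ and $\log k/\log N\to\infty$. The largest VC-dimension and the largest pseudodimension of a network with $k$ hidden units of fan-in $N$ are both*
$$(1+o(1))\,W\min\{\log_2k,\;N\log_2(2D+1)\}.$$
*If also $k\le(2D+1)^{(1-\epsilon)N}$ for a fixed $\epsilon>0$, both dimensions of the fully connected network are $(1+o(1))W\log_2k$.*

Because $G\le3WD$, the bound of Theorem 2 is always below that of [BW96], and it is at most $(1+o(1))W\log_2(WD)$ as $WD\to\infty$. It is also $O(WN\log(2D+1))$, whatever the value of $k$. The earlier bound is sometimes quoted in the fan-in form $2W\log_2(60ND)$ [AB99, Theorem 8.11]. Theorem 3(a) with $D=1$ and $k=2^N$ shows that no bound of order $W\log(ND)$ can hold if $N$ restricts only the fan-in of the hidden units.

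The proof of Theorem 2 uses the theorem of Kushnirenko and Bernstein [Kus76, Ber75]: *if $d$ complex Laurent polynomials in $d$ variables have all their exponent vectors in a lattice polytope $A$, then they have at most $d!\,\mathrm{vol}(A)$ isolated common zeros in $(\mathbb C\setminus\{0\})^d$.* We apply it through the next lemma. The method of counting regions by critical points of a sum of logarithms is taken from work on the maximum likelihood degree [CHKS06]. Related volume bounds appear in [Roj00]. Lezeau and Lotz [LL26] use mixed volumes in the input space of a sigmoid network with rational weights; we work in the parameter space.

**Lemma 5** *Let $g_1,\ldots,g_m$ be real Laurent polynomials in $d$ variables, and let $A_j$ be a lattice polytope containing the exponent vectors of $g_j$. For $1\le l\le d$, let $A_{m+l}$ be the segment $[0,e_l]$. Suppose that every Minkowski combination $\sum_js_jA_j$, with $s_j\ge0$ and $\sum_js_j=1$, has volume at most $V$. Then $(g_1,\ldots,g_m)$ takes at most $(m+2d)^dV$ sign vectors from $\{-1,1\}^m$ on $(0,\infty)^d$.*

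**Proof** Put $M=m+d$ and $g_{m+l}(y)=1+y_l$. For $t\in\mathbb R^d$, write $e^t=(e^{t_1},\ldots,e^{t_d})$. Choose $\Lambda\ge2$ so that
$$\sum_{j\le m}\log|g_j(e^t)|\le(\Lambda-2)\|t\|_1+O(1).$$
Let $\nu_j=1$ for $j\le m$ and $\nu_j=-2\Lambda$ for $j>m$. On the open set $\Omega$ where no $g_j(e^t)$ vanishes, define
$$\Psi(t)=\sum_{j=1}^M\nu_j\log|g_j(e^t)|.$$
By Sard's theorem, there is a $\beta\in(\Lambda-1,\Lambda+1)^d$ such that $-\beta$ is a regular value of $\nabla\Psi$.

Since $\Lambda t_l-2\Lambda\log(1+e^{t_l})\le-\Lambda|t_l|$, the function $\Psi(t)+\beta\cdot t$ is at most $-\|t\|_1+O(1)$. It also tends to $-\infty$ at the boundary of $\Omega$. So it attains a maximum on the set where any given sign vector is taken, and this maximum is a nondegenerate critical point.

At such a point, $y=e^t$ and $\lambda_j=1/g_j(y)$ solve the system
$$\lambda_jg_j(y)-1=0\quad(j\le M),\qquad \beta_l+\sum_j\nu_j\lambda_jy_l\frac{\partial g_j}{\partial y_l}(y)=0\quad(l\le d).$$
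The solution is isolated in $(\mathbb C\setminus\{0\})^{M+d}$. Indeed, the first $M$ equations determine $\lambda$ from $y$, and after this substitution the Jacobian of the others with respect to $t$ is the Hessian of $\Psi$.

All exponent vectors of the system lie in the convex hull $A$ of the origin and the sets $\{e_j\}\times A_j\subset\mathbb R^M\times\mathbb R^d$. For $s\ge0$ with $\|s\|_1\le1$, the fibre of $A$ over $s$ is $\sum_js_jA_j$, which has volume at most $\|s\|_1^dV$. Thus the number of sign vectors is at most
$$(M+d)!\,V\int_0^1\frac{\tau^{M+d-1}}{(M-1)!}\,d\tau=\frac{(M+d-1)!}{(M-1)!}\,V\le(m+2d)^dV.\qquad\square$$

We also need the volume of a zonotope $\sum_h[0,w_h]\subset\mathbb R^d$. It is the sum of the absolute determinants of all $d$-element subfamilies of the generators $w_h$ [She74]. Hadamard's inequality therefore gives
$$\mathrm{vol}\Big(\sum_h[0,w_h]\Big)\le\frac1{d!}\Big(\sum_h\|w_h\|_2\Big)^d.\tag{1}$$

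**Proof of Theorem 2** The first inequality follows by slightly increasing $a_0$. For the second, suppose that $(x_j,r_j)_{j\le m}$ admits all $2^m$ sign vectors, and choose a parameter vector for each. Using $\sigma(u)=1-\sigma(-u)$ and a small perturbation, we may assume that $a_1,\ldots,a_k>0$ in all of them. Adding a constant to $a_0$ and to every $r_j$, we may also assume that $a_0>0$.

Let $y_i=(e^{-b_{i0}},\ldots,e^{-b_{iN}})$ and $v_{ij}=(1,(x_j)_{I_i})\in\mathbb Z^{N+1}$. Then $\|v_{ij}\|_2\le R:=\sqrt{1+ND^2}$, and
$$f_S(\theta,x_j)-r_j=a_0-r_j+\sum_{i=1}^k\frac{a_i}{1+y_i^{v_{ij}}}.\tag{2}$$
We show that these signs are those of Laurent polynomials in $W$ positive variables, to which Lemma 5 applies with $V=(2KR)^W/W!$.

Suppose first that $K=k$. Multiply (2) by $\prod_i(1+y_i^{v_{ij}})$. The exponent vectors of the result lie in
$$A_j=\Delta\times\prod_{i=1}^k[0,v_{ij}],$$
where $\Delta$ is the convex hull of $0$ and the unit vectors in $\mathbb R^{k+1}$. Each Minkowski combination in Lemma 5 is contained in $\Delta\times\prod_iZ_i$, where $Z_i\subset\mathbb R^{N+1}$ is a zonotope whose generators have total length at most $R$. By (1), its volume multiplied by $W!$ is at most
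$$\frac{W!}{(k+1)!\,((N+1)!)^k}\,R^{k(N+1)}.$$
This is one term of the multinomial expansion of $(1+R+\cdots+R)^W$, with $k$ copies of $R$. It is therefore at most $(2kR)^W$.

Now suppose that $K=(2D+1)^N$. In this case we absorb the denominators into the output weights. Let $U=\{1\}\times\{-D,\ldots,D\}^N$, and replace $a_i$ by the positive variable $a_i'=a_i/\prod_{v\in U}(1+y_i^v)$. Then (2) becomes
$$a_0-r_j+\sum_{i=1}^ka_i'\prod_{v\in U\setminus\{v_{ij}\}}(1+y_i^v).$$
Let $Z$ be the zonotope generated by $U$ and the unit vectors of $\mathbb R^{N+1}$. Place $B_0=[0,1]$ in the coordinate of $a_0$, and $B_i=[0,1]\times Z$ in the coordinates of $(a_i',y_i)$. The convex hull $B$ of $B_0\cup\cdots\cup B_k$ contains all the exponent vectors and all the segments $[0,e_l]$. So it suffices to bound $\mathrm{vol}(B)$.

For a $d$-dimensional convex body containing $0$, with gauge $\phi$ (possibly taking the value $\infty$), we have $\int e^{-\phi}=d!\,\mathrm{vol}$. The $B_i$ contain $0$ and lie in complementary coordinate subspaces, so the gauge of $B$ is the sum of their gauges. Using (1) and $K\ge3^N\ge N+2$, we obtain
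$$W!\,\mathrm{vol}(B)=\big((N+2)!\,\mathrm{vol}(Z)\big)^k\le\big((N+2)(KR+N+1)^{N+1}\big)^k\le(2KR)^W.$$

In both cases $2KR\le G$, so Lemma 5 gives $2^m\le(m+2W)^WG^W/W!$. With $\mu=m/W$, this implies
$$\frac{2^\mu}{\mu+2}\le eG.$$
The left side increases with $\mu\ge0$. Put $g=\log_2G\ge\log_23$. At $\mu=g+\log_2g+4$ the left side equals $16gG/(g+\log_2g+6)$, which exceeds $eG$. Hence $m<W(g+\log_2g+4)$. $\square$

For Theorem 3 we construct a set on which every $\{0,1\}$-valued function is a linear combination of $k$ threshold functions. Call the intersection of a finite set $E$ with an affine subspace a *section* of $E$. One threshold function can write the same short string of labels at every point of a section. The task is thus to find a set $E$ that splits into few monochromatic sections under every colouring.

Grouping equal strings of labels is an idea of Lupanov [Lup58]. We also use a robust form of Odlyzko's theorem on spans of random sign vectors [Odl88], and polynomial set systems of the kind in [NW94]. The versions we need are proved below.

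Translate the input alphabet to $[Q]=\{0,\ldots,Q-1\}$, where $Q=2D+1$. Let $\eta=\epsilon/20$, and put
$$n_0=\lceil(1-3\eta)n\rceil,\qquad s=\lceil\eta n\rceil,\qquad p=\lfloor(1-4\eta)n\rfloor.$$
Constants, including those in $O(\cdot)$, depend only on $Q$ and $\eta$.

Fix a prime $q$ with $q^\eta\ge(2Q)^6$. Fix $r\ge2$ such that $\sum_{i\le r}\lambda_i\xi_i$ takes each value in $\mathbb F_q$ with probability at most $2/q$, whenever the $\lambda_i\in\mathbb F_q$ are nonzero and the $\xi_i$ are independent and uniform on $[Q]$. Such an $r$ exists because all nontrivial Fourier coefficients of $\xi_i$ modulo $q$ have modulus less than one.

**Lemma 6** *There is a constant $\gamma>0$ with the following property. For large $n$ and $\delta=2^{-\gamma n}$, the sequences of at most $p$ points of $[Q]^{n_0}$ can be labelled safe or unsafe so that:*

*(i) the empty sequence is safe;*

*(ii) if a safe sequence has length less than $p$, then less than a fraction $\delta$ of its one-point extensions are unsafe;*

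*(iii) a safe sequence of length $p$ consists of distinct points, and their affine hull contains no other point of $[Q]^{n_0}$.*

**Proof** Call $(u_1,\ldots,u_p)$ safe if $\sum_i\lambda_iu_i\bmod q$ lies outside $[Q]^{n_0}$ for every $\lambda\in\mathbb F_q^p$ with at least two nonzero entries. Such points are distinct, since $0\in[Q]^{n_0}$.

If $v\in[Q]^{n_0}$ is in their affine hull, there are integers $\lambda_0,\ldots,\lambda_p$ with no common factor such that $\lambda_0v=\sum_{i\ge1}\lambda_iu_i$ and $\lambda_0=\sum_{i\ge1}\lambda_i$. If $q$ divided $\lambda_0$, at least two of the other coefficients would be nonzero modulo $q$, contradicting safety. So we may divide by $\lambda_0$ in $\mathbb F_q$. Safety then leaves exactly one nonzero coefficient, which equals 1. Thus $v\equiv u_i$ for some $i$, and $v=u_i$ since $q>Q$. This proves (iii).

By downward induction, call a shorter sequence safe exactly when less than a fraction $\delta$ of its one-point extensions are unsafe. This gives (ii).

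Suppose that (i) fails. Generate $u_1,\ldots,u_p$ by choosing a uniformly random unsafe extension at each step. The result is always unsafe. Given its predecessors, each $u_i$ takes any given value with probability at most $\delta^{-1}Q^{-n_0}$.

Fix a $\lambda$ with at least $h$ nonzero entries, consider the last $h$ indices in its support, and condition on all points before the first of them. The joint law of these $h$ points is at most $\delta^{-h}$ times the uniform law. Under the uniform law, the coordinates of $\sum_i\lambda_iu_i$ are independent. For $h=r$, each lies in $[Q]$ with probability at most $2Q/q$. For $h=2$, each has at least $2Q-1>Q$ possible values by the Cauchy-Davenport theorem, so it lies in $[Q]$ with probability at most $1-Q^{-2}$.

Use $h=2$ for supports of size less than $r$, and $h=r$ for the others. A union bound gives
$$1\le(nq)^r\delta^{-2}(1-Q^{-2})^{n_0}+q^p\delta^{-r}(2Q/q)^{n_0}.$$
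Since $n_0-p\ge\eta n$, the last term is at most $\delta^{-r}2^{-n}$. For sufficiently small $\gamma$ both terms tend to zero, a contradiction. $\square$

Fix an integer $c\ge7/\eta$ so large that $1\le H\le Q^{n/c}$ implies
$$H^5\le1/\delta\qquad\text{and}\qquad H^{4r}\le2^{\eta n}.\tag{3}$$
With a sufficiently large constant $C_0$, assume that
$$n\ge C_0,\qquad n^{C_0}\le k\le Q^{(1-4\eta)n}.\tag{4}$$
Choose a prime $H$ with $H^{c+7}\le k\le(2H)^{c+7}$, so that (3) holds. Put
$$\omega=2(nQ)^c,\qquad J=\lfloor H/\omega\rfloor,\qquad b=\lfloor\log_2(J/n^2)\rfloor.$$
By taking $C_0$ large, we make $H$ exceed each of the fixed polynomials in $n$ that occur below. Also $cb\ge\frac c{c+7}\log_2k-O(\log n)$, with an implied constant independent of $C_0$. So we may assume that
$$cb\ge(1-2\eta)\log_2k.\tag{5}$$

Next choose points $z_{j,h}\in[Q]^s$, for $0\le j<J$ and $h\in\mathbb F_H$, such that any $2c$ of them are linearly independent over $\mathbb R$. Independent uniform points will do. Indeed, the probability of a linear relation modulo $q$ among at most $2c$ of them is at most
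$$(H^2q)^rQ^{-s}+(H^2q)^{2c}(2/q)^s.$$
The first term counts relations with fewer than $r$ nonzero coefficients, and tends to zero by (3). The second counts the rest, and tends to zero because $H^{4c}\le Q^{4n}$ and $q^\eta\ge(2Q)^6$.

For each polynomial $t$ over $\mathbb F_H$ of degree less than $c$, define the *window*
$$Z_t=\{z_{j,t(j)}:0\le j<J\}.$$
There are $H^c$ windows, and any $i\le c$ points of one window lie in exactly $H^{c-i}$ windows. A *request* is a pair $(t,Y)$ with $Y\subseteq Z_t$ and $|Y|=c$. A vector $\rho\in\mathbb R^s$ *serves* this request if $Z_t\cap\rho^\perp=Y$.

**Lemma 7** *Let $T=H^{c+2}$. There are vectors $\rho_1,\ldots,\rho_T$ such that, for any $H^{c-2}$ requests with distinct windows, at least $T/H^3$ indices $g$ have the property that $\rho_g$ serves one or more of the requests.*

**Proof** Let $\rho=\rho'-\rho''$, with $\rho'$ and $\rho''$ independent and uniform on $\{0,\ldots,H-1\}^s$. The probability that $\rho$ is orthogonal to $i$ given independent vectors is at most $H^{-i}$, as we see by fixing $\rho''$ and all but $i$ suitable coordinates of $\rho'$.

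For a request $(t,Y)$, the vector $(\rho'\cdot z)_{z\in Y}$ takes at most $(nQH)^c$ values. By the Cauchy-Schwarz inequality, $\Pr(Y\subseteq\rho^\perp)\ge(nQH)^{-c}$. Hence $\rho$ serves $(t,Y)$ with probability at least
$$(nQH)^{-c}-JH^{-c-1}\ge H^{-c}/\omega.$$

Fix $a=H^{c-2}$ requests $(t,Y_t)$ with distinct windows, and let $\xi$ be the number that $\rho$ serves. Then $\mathbb E\xi\ge aH^{-c}/\omega$, and
$$\mathbb E\xi^2\le\sum_{t,t'}H^{-2c+|Y_t\cap Y_{t'}|}\le H^{-2c}\sum_t\sum_{I\subseteq Y_t}H^{|I|}H^{c-|I|}=a2^cH^{-c}.$$
Thus
$$\Pr(\xi>0)\ge\frac{(\mathbb E\xi)^2}{\mathbb E\xi^2}\ge\frac{H^{-2}}{2^c\omega^2}\ge2H^{-3}.$$

Take $T$ independent copies of $\rho$. By the Chernoff bound, the conclusion fails for the fixed requests with probability at most $\exp(-H^{c-1}/4)$. There are at most $H^{2ca}=\exp(2cH^{c-2}\ln H)$ choices of the requests, so a union bound completes the proof. $\square$

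**Lemma 8** *There is a set $E\subseteq[Q]^{n_0+s}$, with $H^{c+5}\le|E|\le H^{c+6}$, that under every colouring with $2^b$ colours can be partitioned into at most $(1+O(1/n))|E|/(pc)$ monochromatic sections.*

**Proof** A *row* is a pair $(u,t)$, where $u\in[Q]^{n_0}$ and $t$ indexes a window. A *state* is a list $(\alpha_1,\ldots,\alpha_T)$ of safe sequences, each of length less than $p$. There are at most $Q^{2n^2T}$ states. A state *blocks* the row $(u,t)$ if there is a request $(t,Y)$ such that $(\alpha_g,u)$ is unsafe for every $g$ for which $\rho_g$ serves $(t,Y)$.

Fix a state. By Lemma 6(ii), Markov's inequality and (3), at most a fraction $\delta H^3\le H^{-2}$ of the points $u$ make $(\alpha_g,u)$ unsafe for $T/H^3$ or more indices $g$. For every other $u$, Lemma 7 shows that fewer than $H^{c-2}$ of the $H^c$ rows $(u,t)$ are blocked. So the state blocks a uniformly random row with probability at most $2H^{-2}$.

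Draw $M=H^{c+5}$ independent uniform rows, and let $B=12H^{c+3}$. The probability that some state blocks $B$ of them is at most
$$Q^{2n^2T}\binom MB(2H^{-2})^B\le Q^{2n^2H^{c+2}}\,2^{-12H^{c+3}}=o(1).$$
The expected number of rows that share their point $u$ with another row is at most $M^2Q^{-n_0}\le MQ^{-\eta n}$. Discard all such rows. We can therefore fix between $M/2$ and $M$ rows, with distinct points $u$, such that no state blocks $B$ of them. Let $E$ be the union of the sets $\{u\}\times Z_t$ over these rows. Then $MJ/2\le|E|\le MJ$.

Given a colouring, we remove sections of $E$ one at a time. Call a row *heavy* if at least $c2^b$ of its points remain, and suppose that at least $2^bB$ rows are heavy. Then there are a colour and $B$ rows that each have $c$ remaining points of that colour. Choosing $c$ such points gives a request for each of these rows.

For each $g$, start from the empty sequence and consider the rows whose requests are served by $\rho_g$. Append points $u$ of these rows for as long as this can be done safely, stopping at length $p$. If every sequence stopped before length $p$, the resulting state would block all $B$ rows. So for some $g$ we reach a safe sequence $u_1,\ldots,u_p$, with requested sets $Y_1,\ldots,Y_p$. By Lemma 6(iii),
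$$E\cap\big(\mathrm{aff}(u_1,\ldots,u_p)\times\rho_g^\perp\big)=\bigcup_{i=1}^p\{u_i\}\times Y_i.$$
This is a monochromatic section of $E$ consisting of $pc$ remaining points, and we remove it.

When fewer than $2^bB$ rows are heavy, at most $2^bBJ+c2^bM$ points remain. Since $2^b\le J/n^2$, this is $O(|E|/n^2)$. Take each remaining point as a section on its own. The total number of sections is at most $|E|/(pc)+O(|E|/n^2)$, as required. $\square$

**Proof of Theorem 3** Assume (4), take $E$ from Lemma 8, and let $L=\lfloor(1-\eta)kpc/|E|\rfloor$. The bounds on $|E|$ and $k$ give $n^2\le H\le L\le H^3$. Choose a set $V$ of $L$ points in $\{0,1\}^{\lceil\log_2L\rceil}$, and put
$$S=E\times V\times\{e_1,\ldots,e_b\}.$$
By (3), the last two factors use at most $4\log_2H+1\le\eta n$ coordinates. After padding with zeros, we have $S\subseteq[Q]^n$. By (5),
$$|S|=|E|Lb\ge(1-2\eta)kpcb\ge(1-9\eta)\,nk\log_2k.\tag{6}$$

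Let $y:S\to\{0,1\}$ be arbitrary. For each $v\in V$, colour $w\in E$ by the string $(y(w,v,e_j))_{j\le b}$, and partition $E$ as in Lemma 8. For a section $F$ of this partition, with colour $\chi\in\{0,1\}^b$, choose an affine function $\ell$ that vanishes on $F$ and nowhere else on $E$. The function $\|v'-v\|_1$ is affine on binary vectors $v'$. For large $\Lambda$, and all $(w,v',e_j)\in S$,
$$\mathbf 1\big[\Lambda\ell(w)+\chi\cdot e_j-\|v'-v\|_1-\tfrac12>0\big]=\mathbf 1[\ell(w)>0]+\mathbf 1[w\in F,\ v'=v]\;y(w,v',e_j).$$

The sum of these threshold functions, over all $v$ and $F$, is $y$ plus a function of $w$ alone. Any real function on $E$ is a linear combination of $|E|$ threshold functions: order $E$ by a generic linear form and use the corresponding step functions. Hence $y$ is a linear combination of at most
$$(1+O(1/n))\frac{L|E|}{pc}+|E|=(1+O(1/n))\frac{L|E|}{pc}\le k$$
threshold functions.

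On a finite set, every threshold function is a uniform limit of sigmoid units. Taking $a_0=-1/2$, we see that the fully connected network shatters $S$. Since $W\le(1+3/n)nk$, inequality (6) proves (a). It also proves (b) when $k\le Q^{(1-4\eta)N}$.

For larger $k$, apply the construction with $n=N$ and $k_0=\lfloor Q^{(1-5\eta)N}\rfloor$ units; condition (4) holds for large $N$. Place $\lfloor k/k_0\rfloor$ copies on disjoint groups of $N$ inputs, and give any unused units output weight zero.

Fix $x^*\in S$. Consider the inputs that lie in $S\setminus\{x^*\}$ on one group and equal $x^*$ on all the others. Each copy can approximate arbitrary labels on $S\setminus\{x^*\}$ together with the value 0 at $x^*$. So these inputs are shattered. Since $k/k_0\ge Q^{\eta N}$, their number is
$$\lfloor k/k_0\rfloor(|S|-1)\ge(1-o(1))(1-9\eta)(1-5\eta)\,Nk\log_2Q^N\ge(1-\epsilon)W\log_2K$$
for large $N$. $\square$

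Some gaps remain. The factor $D\sqrt N$ in $G$ affects the leading term when $ND$ is at least a fixed power of $k$, and we do not know whether it is needed there. By [KM97], it is not needed once $D$ is sufficiently large. For fully connected networks, our lower bound does not determine the leading term when $k=(2D+1)^{(1-o(1))n}$, where the dimension approaches the size of the input set. We have not addressed the radial basis function bound of [BW96].
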